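# Finding sparse, equivalent SDPs without projections

Claude

*Autonomous unpublished manuscript*

***Abstract*— The minimal-coordinate-projection and its Jordan-algebraic refinement restrict a semidefinite program (SDP) and its dual to one subspace that is closed under squaring. We show that this closure is unnecessary. It suffices to have a primal and a dual subspace, both containing the identity and adapted to the problem data, whose sum contains every symmetric matrix in the span of their products. The smallest such pair is found with polynomially many arithmetic operations, and it lies in every invariant Jordan algebra that contains the identity. For explicit SDPs of every order $n\ge5$ it spans at most ten dimensions, although the only invariant orthogonal projection is the identity map. For sparsity patterns, the new condition replaces transitivity by $GH\cap HG\subseteq G\cup H$. We also prove a converse for SDPs that have no unconstrained entries of zero cost, or no entries constrained to equal zero. For these, the minimal-coordinate-projection with full diagonal is optimal among patterns that stay valid when the data on its initial entries are changed and the other entries are rescaled.**

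## I. Introduction

Large semidefinite programs often become tractable once they are restricted to a subspace known to contain a solution. Such a subspace is usually certified by a projection that maps feasible points to feasible points of equal cost. In symmetry reduction this projection is a group average [9]. Permenter and Parrilo removed the need for a group. They found the best coordinate projection by a transitive-closure algorithm [13], and later the best orthogonal projection onto a Jordan subalgebra [14]; see also [5]. The same transitive closure drives the term-sparsity hierarchy TSSOS [15].

This paper asks whether the resulting dense blocks are forced by the problem, or only by the decision to use a projection. For sparsity patterns, the answer depends on two kinds of entries: *free* entries, which occur in neither the constraints nor the cost, and *pinned* entries, which the linear constraints set to zero. If either kind is absent, the blocks are forced, in the worst-case sense of Theorem 5. If there is even one entry of each kind, almost all of a block can be superfluous (Theorem 6).

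The reason is a reduction principle that is not specific to sparsity. It uses separate primal and dual subspaces, and it replaces the projection by a nonlinear map. It requires no constraint qualification (Theorem 2), and the best pair of subspaces is found by linear algebra (Theorem 3). This pair lies inside the subspace of [14], taken to contain the identity. Its span can have dimension at most $10$ when that subspace has dimension $n(n+1)/2$.

The nonlinear map is the maximum-determinant completion of Dempster [7] and Grone et al. [10]. Chordal methods [8], [11] also rest on matrix completion, but they need the primal or the dual affine set to be sparse in aggregate, which we do not assume. Positive definite matrices with prescribed zeros in both the matrix and its inverse were studied by Boege et al. [4], who bound the dimension of such sets and prove a block decomposition for them. Our concern is when some of these zeros come at no cost. Finally, Li and Xia [12] observed that the blocks of [13] need not be smallest for a fixed sum-of-squares problem. Section V explains why this is consistent with our optimality theorem.

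The paper is organized as follows. Section II proves a completion theorem for the psd cone, and Section III combines it with the linear constraints. Section IV gives the algorithms. Section V proves the optimality theorem, and Section VI separates the new reduction from earlier ones.

### A. Notation

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices, with inner product $X\cdot S=\operatorname{Tr}XS$, and let $\mathbb S^n_+$ be the positive semidefinite (psd) cone. We write $P_{\mathcal V}$ for the orthogonal projection onto a subspace $\mathcal V$, and $\circ$ for the entrywise product. For subspaces $\mathcal G,\mathcal H\subseteq\mathbb S^n$, put

$$\mathcal G\mathcal H:=\operatorname{span}\{XS: X\in\mathcal G,\ S\in\mathcal H\}\subseteq\mathbb R^{n\times n},\qquad \mathcal G*\mathcal H:=\mathcal G\mathcal H\cap\mathbb S^n .$$

An *entry* is an unordered pair $e=\{i,j\}$ from $[n]=\{1,\dots,n\}$, possibly with $i=j$. With $E_{ij}$ the matrix units, set $F_{ij}=E_{ij}+E_{ji}$ for $i\ne j$ and $F_{ii}=E_{ii}$. A *pattern* $G$ is a set of entries, which we identify with a symmetric relation and with a binary matrix. We put $\mathbb S(G)=\operatorname{span}\{F_e:e\in G\}$. For patterns, $GH$ is the composed relation: $(i,j)\in GH$ if $(i,k)\in G$ and $(k,j)\in H$ for some $k$.

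### B. Invariant projections

Fix a subspace $\mathcal L\subseteq\mathbb S^n$ and matrices $Y\in\mathcal L^\perp$ and $C\in\mathcal L$. We consider the primal-dual pair

$$\begin{array}{ll}\text{minimize}& C\cdot X\\ \text{subject to}& X\in(Y+\mathcal L)\cap\mathbb S^n_+,\end{array}\qquad\begin{array}{ll}\text{minimize}& Y\cdot S\\ \text{subject to}& S\in(C+\mathcal L^\perp)\cap\mathbb S^n_+.\end{array}\tag{1}$$

Every SDP with consistent linear equations has this form, up to an additive constant in the cost. For $X\in Y+\mathcal L$ and $S\in C+\mathcal L^\perp$,

$$X\cdot S=C\cdot X+Y\cdot S.\tag{2}$$

Call an orthogonal projection $P$ *invariant* if it satisfies the conditions of [13]:

(a) $P(\mathbb S^n_+)\subseteq\mathbb S^n_+$;

(b) $P(Y+\mathcal L)\subseteq Y+\mathcal L$;

(c) $P(C)=C$.

We use three known facts.

- Condition (b) holds if and only if the range of $P$ contains $Y$ and is invariant under $P_{\mathcal L}$ [13, Theorem 3], [14, Lemma 3.1].
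- If $P(I)=I$, then (a) holds if and only if the range is closed under squaring, that is, is a Jordan algebra [14, Theorem 2.1].
- The projection onto $\mathbb S(G)$ satisfies (a) if and only if $G$ is psd, or equivalently transitive [13, Lemmas 1 and 3].

Let $\mathcal J$ be the smallest $P_{\mathcal L}$-invariant Jordan algebra containing $I$, $Y$ and $C$. Let $M$ be the smallest pattern that contains the diagonal and defines an invariant projection. These are the reductions of [14] and [13] with the identity included, and $\mathcal J\subseteq\mathbb S(M)$.

### C. Admissible pairs

We replace the range of a projection by the following object.

*Definition 1:* A pair $(\mathcal G,\mathcal H)$ of subspaces of $\mathbb S^n$ is *admissible* for (1) if

$$I,Y\in\mathcal G,\qquad I,C\in\mathcal H,\qquad P_{\mathcal L}(\mathcal G*\mathcal H)\subseteq\mathcal G,\qquad P_{\mathcal L^\perp}(\mathcal G*\mathcal H)\subseteq\mathcal H .$$

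A symmetric matrix $\sum_iX_iS_i$ with symmetric factors equals $\frac12\sum_i(X_iS_i+S_iX_i)$. Hence $\mathcal J*\mathcal J=\mathcal J$, and $(\mathcal J,\mathcal J)$ is admissible. So is $(\mathbb S(M),\mathbb S(M))$. Definition 1 asks for less in two ways: it involves only products of a primal matrix with a dual matrix, and it ignores combinations of products that are not already symmetric.

*Remark 1:* The subspaces of [13] and [14] need not contain $I$. In that case they contain a unit $E$, which is a projection matrix, and the reduced problem is an SDP on the range of $E$, with $E$ as its identity. Our method applies to that reduced problem, so including $I$ forfeits none of the earlier reductions.

## II. Compatible subspaces and psd completion

This section gives the substitute for condition (a). Call a pair $(\mathcal G,\mathcal H)$ *compatible* if

$$I\in\mathcal G\cap\mathcal H\quad\text{and}\quad\mathcal G*\mathcal H\subseteq\mathcal G+\mathcal H .$$

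### A. General subspaces

*Theorem 1:* Let $\mathbb S^n=\mathcal K\oplus\mathcal U\oplus\mathcal V\oplus\mathcal Z$ be an orthogonal decomposition, and suppose that $\mathcal G=\mathcal K\oplus\mathcal U$ and $\mathcal H=\mathcal K\oplus\mathcal V$ are compatible. For every psd matrix $X\perp\mathcal V$, there is a psd matrix $X'\in\mathcal G$ with $P_{\mathcal K}X'=P_{\mathcal K}X$. If $X$ is positive definite, one can also arrange that $\det X'\ge\det X$ and $(X')^{-1}\in\mathcal H$.

*Proof:* Let $\Omega=\{P_{\mathcal K}X: X\succ0,\ X\perp\mathcal V\}$. This is an open convex subset of $\mathcal K=\mathcal G\cap\mathcal H$, and it contains $I$.

Fix $T\in\Omega$. The set $(T+\mathcal U+\mathcal Z)\cap\mathbb S^n_+$ contains a positive definite matrix. It is compact, because $I\in\mathcal K$ makes the trace constant on it. Hence $\log\det$ has a unique maximizer $X(T)$ on this set. The maximizer is characterized by

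$$X(T)\succ0,\qquad S(T):=X(T)^{-1}\in(\mathcal U\oplus\mathcal Z)^\perp=\mathcal H .$$

In particular, $X(I)=I$. The Hessian of $\log\det$ is negative definite, so the analytic implicit function theorem shows that $X(T)$ is real analytic on $\Omega$.

Write $X(T)=X_0(T)+Z(T)$ with $X_0(T)\in\mathcal G$ and $Z(T)\in\mathcal Z$. We claim that $Z(T)=0$. Compatibility gives $\mathcal G\mathcal H\cap\mathcal Z=\{0\}$. So there is a linear map $\Phi:\mathbb R^{n\times n}\to\mathcal Z$ that vanishes on $\mathcal G\mathcal H$ and fixes $\mathcal Z$ pointwise. Apply it to

$$I=X_0(T)S(T)+Z(T)S(T).$$

Both $I$ and $X_0(T)S(T)$ lie in $\mathcal G\mathcal H$. Thus $\Phi(Z(T)S(T))=0$, that is,

$$Z(T)=\Phi\big(Z(T)(I-S(T))\big).$$

In the spectral norm, $\|Z(T)\|\le\|\Phi\|\,\|I-S(T)\|\,\|Z(T)\|$. Since $S(I)=I$, this forces $Z(T)=0$ near $T=I$. As $Z$ is analytic and $\Omega$ is connected, $Z$ vanishes on all of $\Omega$.

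If $X\succ0$, take $X'=X(P_{\mathcal K}X)$. Since $X$ is a candidate in the maximization, $\det X'\ge\det X$. If $X$ is singular, apply this to $X+\epsilon I$. The resulting psd matrices have trace $\operatorname{Tr}X+n\epsilon$, so they have a limit point as $\epsilon\to0$, and we take it as $X'$. ∎

### B. Compatible patterns and relations

For sparsity patterns, compatibility is a two-sided form of transitivity.

*Lemma 1:* If the patterns $G$ and $H$ contain the diagonal, then $\mathbb S(G)*\mathbb S(H)=\mathbb S(GH\cap HG)$. Hence $(\mathbb S(G),\mathbb S(H))$ is compatible if and only if

$$GH\cap HG\subseteq G\cup H.\tag{3}$$

*Proof:* Every matrix in $\mathbb S(G)\mathbb S(H)$ is supported on $GH$. Conversely, $E_{ii}=F_{ii}F_{ii}$, and $E_{ij}=F_{ik}F_{kj}$ for all $k$ when $i\neq j$. So $\mathbb S(G)\mathbb S(H)$ consists of all matrices supported on $GH$. The transpose of the relation $GH$ is $HG$, and the claim follows. ∎

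For $G=H$, condition (3) is transitivity. For $G\ne H$, it has connected solutions that are sparse.

*Example 1:* Let the patterns $G_m$ and $H_m$ on $[m]$ both contain the diagonal and all entries $\{i,i+1\}$. Add $\{i,i+2\}$ to $G_m$ for even $i$, and to $H_m$ for odd $i$. For $m=4$,

$$G_4=\begin{pmatrix}1&1&0&0\\1&1&1&1\\0&1&1&1\\0&1&1&1\end{pmatrix},\qquad H_4=\begin{pmatrix}1&1&1&0\\1&1&1&0\\1&1&1&1\\0&0&1&1\end{pmatrix}.$$

The union $G_m\cup H_m$ is the band $|i-j|\le2$. Suppose $(i,j)\in G_mH_m$ with $|i-j|\ge3$. The middle index cannot be both even and odd, so the two steps cannot both have length two. It follows that $|i-j|=3$, with $i$ even and $j$ odd. Then $(j,i)\notin G_mH_m$, so (3) holds.

These are the covariance and inverse covariance patterns of the Gaussian model of the directed graph $1\to2\leftarrow3\to4\leftarrow\cdots$. Such models and their completion problems are studied in [2], [3].

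*Remark 2:* In general, $X'$ in Theorem 1 cannot be chosen as a continuous function of $X$, let alone a linear one. Take $(G_4,H_4)$ and $X=xx^T$, and write $X'$ as the Gram matrix of $w_1,\dots,w_4$. Let $t\neq0$.

- If $x=(0,1,t,1)$, then $tw_2=w_3=tw_4$, so $X'_{24}=1$.
- If $x=(t,1,0,1)$, then $tw_2=w_1\perp w_4$, so $X'_{24}=0$.

The two families of matrices $X$ have the same limit as $t\to0$.

## III. Equivalent SDPs

We now bring in the linear constraints. An admissible pair supplies the decomposition needed in Theorem 1.

*Lemma 2:* Let $(\mathcal G,\mathcal H)$ be admissible. Then it is compatible, and both subspaces are invariant under $P_{\mathcal L}$. Moreover, $\mathcal G=\mathcal K\oplus\mathcal U$ and $\mathcal H=\mathcal K\oplus\mathcal V$ for mutually orthogonal subspaces with

$$I,Y,C\in\mathcal K,\qquad P_{\mathcal K}(\mathcal L)\subseteq\mathcal L,\qquad\mathcal U\subseteq\mathcal L,\qquad\mathcal V\subseteq\mathcal L^\perp .$$

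*Proof:* Compatibility follows by adding the two inclusions of Definition 1. Since $I\in\mathcal G\cap\mathcal H$, both subspaces lie in $\mathcal G*\mathcal H$. So $P_{\mathcal L}\mathcal G\subseteq\mathcal G$ and $P_{\mathcal L^\perp}\mathcal H\subseteq\mathcal H$, and each subspace is the sum of its intersections with $\mathcal L$ and $\mathcal L^\perp$. For the same reason, $\mathcal H\cap\mathcal L\subseteq\mathcal G$ and $\mathcal G\cap\mathcal L^\perp\subseteq\mathcal H$. Therefore

$$\mathcal K:=\mathcal G\cap\mathcal H=(\mathcal H\cap\mathcal L)\oplus(\mathcal G\cap\mathcal L^\perp).$$

This subspace contains $I$, $Y$ and $C$, and $P_{\mathcal K}(\mathcal L)\subseteq\mathcal L$. Let $\mathcal U$ be the orthogonal complement of $\mathcal H\cap\mathcal L$ in $\mathcal G\cap\mathcal L$, and let $\mathcal V$ be that of $\mathcal G\cap\mathcal L^\perp$ in $\mathcal H\cap\mathcal L^\perp$. ∎

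*Theorem 2:* Let $(\mathcal G,\mathcal H)$ be admissible for (1).

1) The cost $C\cdot X$ takes the same set of values on the psd matrices in each of
$$(Y+\mathcal L)\cap\mathcal G\ \subseteq\ Y+\mathcal L\ \subseteq\ Y+\mathcal L+\mathcal H^\perp .$$

2) The cost $Y\cdot S$ takes the same set of values on the psd matrices in each of
$$(C+\mathcal L^\perp)\cap\mathcal H\ \subseteq\ C+\mathcal L^\perp\ \subseteq\ C+\mathcal L^\perp+\mathcal G^\perp .$$

3) If $X$ and $S$ are feasible and $XS=\mu I$ with $\mu>0$, then $X\in\mathcal G$ and $S\in\mathcal H$.

*Proof:* Let $X=Y+V+R$ be psd, with $V\in\mathcal L$ and $R\in\mathcal H^\perp$. By Lemma 2, each of the three terms is orthogonal to $\mathcal V$. Let $X'\in\mathcal G$ be given by Theorem 1. Then

$$X'\in P_{\mathcal K}X+\mathcal U=Y+P_{\mathcal K}V+\mathcal U\subseteq Y+\mathcal L,$$

and $C\cdot X'=C\cdot X$ because $C\in\mathcal K$. This proves 1).

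Transposition gives $\mathcal H*\mathcal G=\mathcal G*\mathcal H$. So $(\mathcal H,\mathcal G)$ is admissible for the dual, and 2) follows from 1).

For 3), choose $X'$ as above with $\det X'\ge\det X$ and $(X')^{-1}\in\mathcal H$. By (2), $(X'-X)\cdot S=0$, so the derivative of $\log\det$ at $X$ in the direction $X'-X$ is zero. Strict concavity gives $X'=X$. ∎

Thus feasibility, the optimal value and its attainment are all preserved, and the central path lies in $\mathcal G\times\mathcal H$ whenever it exists. One may keep only $\dim(\mathcal G\cap\mathcal L)$ degrees of freedom in the primal, in which case solutions need no postprocessing. Alternatively, one may keep only $\dim(\mathcal H\cap\mathcal L^\perp)$ of its equations.

## IV. Algorithms

### A. The minimal pair of subspaces

The operation $*$ is monotone in both arguments, so the smallest admissible pair can be grown from the data.

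**Algorithm 1:** Finds the minimal admissible pair.

> Set $\mathcal G=\operatorname{span}\{I,Y\}$ and $\mathcal H=\operatorname{span}\{I,C\}$.
>
> **repeat**
>
> &emsp;Set $\mathcal W=\mathcal G*\mathcal H$.
>
> &emsp;Set $\mathcal G=\mathcal G+P_{\mathcal L}\mathcal W$ and $\mathcal H=\mathcal H+P_{\mathcal L^\perp}\mathcal W$.
>
> **until** neither subspace changes.

*Theorem 3:* Algorithm 1 uses a number of arithmetic operations polynomial in $n$. Its output is admissible and is contained, componentwise, in every admissible pair. In particular, $\mathcal G+\mathcal H\subseteq\mathcal J$.

*Proof:* Every round but the last increases $\dim\mathcal G+\dim\mathcal H$, which is at most $n(n+1)$. A round forms at most $n^4$ products of basis matrices and applies Gaussian elimination. The stopping condition is admissibility. By induction and monotonicity, the iterates stay inside every admissible pair, including $(\mathcal J,\mathcal J)$. ∎

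The restricted primal lives in the Jordan algebra generated by $\mathcal G$. This is a subalgebra of $\mathcal J$, and it can be decomposed into simple ideals as in [14]. It no longer has to be invariant under $P_{\mathcal L}$.

Any gain over $\mathcal J$ comes from noncommutativity. In particular, the next result shows there is none for linear programs, where $C$ and all matrices of $\mathcal L^\perp$ are diagonal.

*Proposition 1:* Let $(\mathcal G,\mathcal H)$ be the output of Algorithm 1. If the matrices in $\mathcal W=\mathcal G+\mathcal H$ commute, then $\mathcal W=\mathcal J$.

*Proof:* All products are symmetric, so $\mathcal G\mathcal H=\mathcal W$. Let $\mathcal B=\{B\in\mathcal W:B\mathcal W\subseteq\mathcal W\}$, which is an algebra containing $I$. If $B\in\mathcal B\mathcal G\cap\mathcal B\mathcal H$, then $B\mathcal H$ and $B\mathcal G$ both lie in $\mathcal B\mathcal G\mathcal H=\mathcal W$, so $B\in\mathcal B$.

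This applies to $Y$ and $C$, which lie in $\mathcal G\cap\mathcal H$. It also applies to $P_{\mathcal L}B$ for $B\in\mathcal B$, since $P_{\mathcal L}B\in\mathcal G$ and $P_{\mathcal L}B=B-P_{\mathcal L^\perp}B\in\mathcal B\mathcal H$. Hence $\mathcal J\subseteq\mathcal B\subseteq\mathcal W\subseteq\mathcal J$. ∎

### B. The minimal pair of patterns

Join entries $e$ and $g$ when $F_g\cdot P_{\mathcal L}F_e\ne0$, and call the connected components *classes*. A subspace $\mathbb S(G)$ is invariant under $P_{\mathcal L}$ exactly when $G$ is a union of classes. If the constraint matrices have disjoint supports, the classes are these supports and the remaining single entries.

Let $K$ be the union of the classes that meet the diagonal, the support of $Y$ or the support of $C$. We call its entries *seeds*. An entry $e\notin K$ is

- *free* if $F_e\in\mathcal L$;
- *pinned* if $F_e\in\mathcal L^\perp$;
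- *coupled* otherwise, that is, if its class has at least two entries.

By Section I-B, $M$ is the smallest transitive union of classes containing $K$.

*Lemma 3:* The pair $(\mathbb S(G),\mathbb S(H))$ is admissible if and only if $K\subseteq G\cap H$ and every $e\in GH\cap HG$ satisfies the following: if $e$ is free, then $e\in G$; if $e$ is pinned, then $e\in H$; if $e$ is coupled, then its class lies in $G\cap H$.

*Proof:* The matrices $P_{\mathcal L}F_e$ and $P_{\mathcal L^\perp}F_e$ are supported on the class of $e$. For $e\notin K$, the first vanishes exactly when $e$ is pinned, and the second exactly when $e$ is free. With Lemma 1, this proves sufficiency.

Conversely, suppose the pair is admissible. By Lemma 2, $G$ and $H$ are unions of classes, and both contain $K$. So each contains every class it meets, and the same observation gives necessity. ∎

**Algorithm 2:** Finds the minimal admissible pair of patterns.

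> Set $G=H=K$.
>
> **while** some $e\in GH\cap HG$ lies outside $G\cup H$
>
> &emsp;If $e$ is free, add it to $G$.
>
> &emsp;If $e$ is pinned, add it to $H$.
>
> &emsp;If $e$ is coupled, add its class to both $G$ and $H$.

*Theorem 4:* Algorithm 2 returns the smallest admissible pair of patterns, and $G\cup H\subseteq M$. Given the classes and their types, it runs in $O(n^3)$ time.

*Proof:* By Lemma 3, every addition is forced and the final pair is admissible. Since $(M,M)$ is an admissible pair of patterns, $G\cup H\subseteq M$.

For the running time, maintain the Boolean matrix $GH$, and queue $\{i,j\}$ once both $(i,j)$ and $(j,i)$ belong to it. There are $O(n^2)$ insertions into $G$ and $H$, and each affects $O(n)$ positions of $GH$. ∎

## V. When the minimal-coordinate-projection is optimal

A single SDP can have a sparse solution by numerical accident. We therefore ask which patterns are valid for all problems with the same structure.

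*Definition 2:* Let $\mathcal L_0=\mathcal L\cap\mathbb S(K)^\perp$. A *variant* of (1) is a problem of the same form with data

$$\mathcal L'=\mathcal L_K\oplus(W\circ\mathcal L_0),\qquad Y',C'\in\mathbb S(K),$$

where $\mathcal L_K$ is any subspace of $\mathbb S(K)$ and $W\in\mathbb S^n$ has no zero entries.

In words, the cost and constraints on the seeds are arbitrary, and the other entries are rescaled in the remaining equations. The projection onto $\mathbb S(M)$ is invariant for every variant. The output of Algorithm 2 is also admissible for every variant, by the sufficiency argument in Lemma 3.

*Theorem 5:* Suppose (1) has no free entries or has no pinned entries. Let $e\in M\setminus K$.

1) If $e$ is not pinned, then imposing $X_e=0$ strictly increases the primal optimal value of some variant.

2) If $e$ is not free, then imposing $S_e=0$ strictly increases the dual optimal value of some variant.

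These variants can be chosen primal and dual strictly feasible.

The proof needs a fact about signs. It can be deduced from results of Crapo [6] and Zaslavsky [16] on connected matroids, but a direct argument is short.

*Lemma 4:* Let $\kappa$ be a class of coupled entries, and let $f\in\kappa$. There exist $u\in\mathcal L\cap\mathbb S(\kappa)$ and $v\in\mathcal L^\perp\cap\mathbb S(\kappa)$ with $u_fv_f<0$ and $u_gv_g>0$ for all $g\in\kappa\setminus\{f\}$.

*Proof:* The entries of $\kappa$ are off-diagonal, so we may identify $\mathbb S(\kappa)$ with $\mathbb R^\kappa$ without affecting orthogonality. After splitting the coordinates into two groups, the two subspaces are parametrized by

$$u=(x,Bx),\qquad v=(-B^Ty,y)$$

for some matrix $B$. The nonzero entries of $B$ define a bipartite graph on $\kappa$. This graph is connected, since otherwise $P_{\mathcal L}$ would be block-diagonal on $\mathbb S(\kappa)$. Order $\kappa$ as $g_0=f,g_1,g_2,\dots$ so that each $g_k$ with $k\ge1$ has an earlier neighbor.

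At each $g$, one of $u_g,v_g$ is a parameter. The other is a combination, with nonzero coefficients, of the parameters at the neighbors of $g$. Give the parameter at $g_k$ the value $\sigma_k\epsilon^k$, where $\sigma_k=\pm1$. For small $\epsilon>0$, the sign of each combination is determined by the earliest neighbor. We can therefore take $\sigma_0=1$ and choose $\sigma_1,\sigma_2,\dots$ in turn so that $u_{g_k}v_{g_k}>0$ for all $k\ge1$. Since $u\cdot v=0$, we get $u_fv_f<0$. ∎

*Proof of Theorem 5:* Exchanging primal and dual preserves $K$ and $M$. It swaps free with pinned entries, and statement 1) with statement 2). It also takes variants to variants, replacing $W$ by its entrywise inverse. So we may assume that there are no pinned entries.

*Choice of scaling.* Let $N_0$ be the transitive closure of $K$. Given $N_{r-1}$, pick a coupled class $\kappa_r$ that meets $N_{r-1}$ and has not been picked before. Choose $f_r\in\kappa_r\cap N_{r-1}$, and let $N_r$ be the transitive closure of $N_{r-1}\cup\kappa_r$. When no such class remains, the current pattern is a transitive union of classes lying between $K$ and $M$. It therefore equals $M$, and every coupled class in $M$ has been picked.

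Apply Lemma 4 to each $(\kappa_r,f_r)$. For $g\in\kappa_r$, put $W_g=1/u_g$ and $\lambda_g=u_gv_g$. Put $W_g=1$ elsewhere, and let $\Lambda=W\circ\mathcal L_0$. Then $\Lambda$ contains the all-ones matrix on each $\kappa_r$, and it contains $F_g$ for each free $g$. Viewing patterns as binary matrices, we have $M\in K+\Lambda$. Also, every $X\in K+\Lambda$ satisfies

$$\sum_{g\in\kappa_r}\lambda_gX_g=0,\qquad\text{where }\sum_{g\in\kappa_r}\lambda_g=0\ \text{ and }\ \lambda_g>0\text{ for }g\ne f_r.\tag{4}$$

*Every psd $X\in K+\Lambda$ equals $1$ on $M$.* Such an $X$ is a Gram matrix of unit vectors. So its entries are at most $1$, and the relation $X_{ij}=1$ is transitive. In particular, $X=1$ on $N_0$. If $X=1$ on $N_{r-1}$, then (4) gives

$$\sum_{g\in\kappa_r\setminus\{f_r\}}\lambda_g(1-X_g)=0 .$$

Hence $X=1$ on $\kappa_r$, and so on $N_r$.

*Statement 1).* Take the variant

$$\mathcal L'=\mathbb RI\oplus\Lambda,\qquad Y'=K-I,\qquad C'=I.\tag{5}$$

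It minimizes $\operatorname{Tr}X=n(1+t)$ over psd matrices $X\in K+tI+\Lambda$ with $t\in\mathbb R$. The matrices $X=K+tI$, for large $t$, and $S=I$ are strictly feasible. Since $M$ is feasible, the optimal value is at most $n$.

With $X_e=0$ imposed, the problem remains feasible, and its minimum is attained by compactness. If it were attained with $t\le0$, then $X-tI$ would be a psd matrix in $K+\Lambda$ vanishing at $e$, which is impossible. So the new value exceeds $n$.

*Statement 2).* Here $e$ lies in some $\kappa_r$. Multiply $W_e$ by $c$, where $c=2$ if $e\ne f_r$ and $c=\frac12$ if $e=f_r$, and call the resulting subspace $\Lambda'$. In the equation for $X$ in (4), the coefficient $\lambda_e$ becomes $\lambda_e/c$, so the coefficients now have negative sum.

A psd $X\in K+\Lambda'$ would still equal $1$ on $N_{r-1}$, hence at $f_r$, and its other entries would be at most $1$. This contradicts the new equation. So $K+\Lambda'$ contains no psd matrix.

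Consider (5) with $\Lambda'$ in place of $\Lambda$. As above, it is strictly feasible and its primal value exceeds $n$. By strong duality and (2), its dual value is less than $-n$. On the other hand, $M+(c-1)F_e\in K+\Lambda'$. So every dual feasible $S$ with $S_e=0$ satisfies, by (2),

$$n+Y'\cdot S=(M+(c-1)F_e)\cdot S=M\cdot S\ge0 .$$

Imposing $S_e=0$ therefore raises the dual value to at least $-n$. ∎

Under the hypothesis of Theorem 5, it follows that Algorithm 2 returns $G=M\setminus\{\text{pinned entries}\}$ and $H=M\setminus\{\text{free entries}\}$.

*Remark 3:* The SDP that tests whether a given polynomial is a sum of squares has no free entries, and its pattern $M$ is the limit of the iteration in [15, Section 3]. So Theorem 5 applies to that limit. The smaller blocks in [12, Example 13] come from deleting seeds for one fixed system of equations, which the theorem does not exclude.

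## VI. Comparison with earlier reductions

Free and pinned entries can occur together, for instance in relaxations of sparse quadratic programs with complementarity constraints $x_ix_j=0$. The following family shows how much can then be gained.

Let $n\ge5$, and let $m$ be even with $4\le m\le n$. Call an off-diagonal entry *far* if it lies outside $G_m\cup H_m$ (Example 1). Put

$$C=\sum_{i=1}^{m-1}F_{i,i+1},\qquad A=\sum_{e\text{ far}}F_e+\sum_{j=m}^{n-1}F_{j,j+1},$$

and consider

$$\begin{array}{ll}\text{minimize}&C\cdot X\\ \text{subject to}&\operatorname{Tr}X=n,\quad A\cdot X=0,\quad X\succeq0,\\ &X_{i,i+2}=0\quad(i\text{ odd},\ i+2\le m).\end{array}\tag{6}$$

The constraint matrices form an orthogonal basis of $\mathcal L^\perp$. We have $Y=I$ and $C\in\mathcal L$, and both (6) and its dual are strictly feasible.

*Theorem 6:* The following hold for (6).

1) The identity is the only invariant orthogonal projection. In particular, $\mathcal J=\mathbb S(M)=\mathbb S^n$.

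2) If $N$ is a chordal pattern and $\mathbb S(N)$ contains $Y+\mathcal L$ or $C+\mathcal L^\perp$, then $N$ has a clique of size at least $n-2$.

3) Algorithm 1 returns a pair with $\dim(\mathcal G+\mathcal H)\le3m-2$.

4) Algorithm 2 returns $G_m$ and $H_m$, extended by the diagonal of $[n]$. These patterns are chordal, with cliques of size at most $3$.

*Proof of 1):* The range $\mathcal R$ of an invariant projection contains $Y=I$. By Section I-B, it is a $P_{\mathcal L}$-invariant Jordan algebra containing $C$. It is thus closed under anticommutators $XX'+X'X$ and triple products $XZX'+X'ZX$.

We first show that $\mathcal R$ contains every symmetric matrix supported on $[m]\times[m]$. The nonzero eigenvalues of $C$ are $2\cos\frac{k\pi}{m+1}$ for $k\in[m]$; none of these numbers vanishes, because $m$ is even. They are simple, with unit eigenvectors $v_k$ supported on $[m]$ and given by $v_k(i)\propto\sin\frac{ik\pi}{m+1}$. Each $v_kv_k^T$ is a polynomial in $C$, so it lies in $\mathcal R$.

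Let $\Pi$ be the diagonal projection onto the odd indices in $[m]$. Then $\mathcal R$ also contains

$$B:=P_{\mathcal L^\perp}(C^2)-\frac{\operatorname{Tr}C^2}{n}I=\sum_{i\text{ odd},\ i+2\le m}F_{i,i+2}=(C^2-2I)\Pi+E_{11}.$$

Put $k'=m+1-k$, so that $\Pi v_k=\frac12(v_k+v_{k'})$. For $l\notin\{k,k'\}$ we obtain

$$v_l^TBv_k=v_l(1)v_k(1)\ne0 .$$

The triple product of $v_kv_k^T$, $B$ and $v_lv_l^T$ then gives $v_kv_l^T+v_lv_k^T\in\mathcal R$. Since $m\ge4$, there is an index $l\notin\{k,k'\}$, and the anticommutator of the matrices for $(k,l)$ and $(l,k')$ gives the matrix for $(k,k')$. This proves the first claim, and it proves 1) when $m=n$.

Now let $m<n$. Since $P_{\mathcal L^\perp}F_{14}$ is a nonzero multiple of $A$, we have $A\in\mathcal R$. Write $\delta_j$ for the standard basis vectors, and set

$$Q=\sum_{j>m}E_{jj}\in\mathcal R,\qquad z=\sum_{j>m}\delta_j,\qquad V=\{w\in\operatorname{rng}Q:\ \delta_1w^T+w\delta_1^T\in\mathcal R\}.$$

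We have $QA\delta_1=z$ and $QA\delta_m=z+\delta_{m+1}$. The triple product of $E_{11}$, $A$ and $Q$ shows that $z\in V$. The triple product of $E_{mm}$, $A$ and $Q$, followed by the anticommutator with $F_{1m}$, shows that $z+\delta_{m+1}\in V$. So $\delta_{m+1}\in V$.

Anticommutators with $QAQ\in\mathcal R$ show that $V$ is invariant under

$$QAQ=zz^T-Q+\sum_{j=m+1}^{n-1}F_{j,j+1}.$$

As $z\in V$, it is invariant under the last sum alone. Hence $V$ contains $\delta_{m+1},\dots,\delta_n$ in turn. So $F_{1j}\in\mathcal R$ for all $j\in[n]$, and these matrices generate $\mathbb S^n$. ∎

*Proof of 2):* There are at least two far entries, so each is nonzero somewhere on $Y+\mathcal L$. Thus only the entries of $H_m\setminus G_m$ vanish on $Y+\mathcal L$. Likewise, only those of $G_m\setminus H_m$ vanish on $C+\mathcal L^\perp$.

In either case, the non-edges of $N$ form a subgraph of a path. This subgraph has no induced pair of disjoint edges, since such a pair gives a chordless four-cycle in $N$. Apart from isolated vertices, it is therefore a path with at most three edges. Two vertices cover these edges, and the other $n-2$ vertices form a clique of $N$. ∎

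*Proof of 3):* Embed $\mathbb S^m$ as the leading block of $\mathbb S^n$. Let $\mathcal G'=\mathbb S(G_m)+\mathbb RI$ and $\mathcal H'=\mathbb S(H_m)+\mathbb RI$. By Example 1, this pair is compatible. Every $X\in\mathcal G'+\mathcal H'$ has $A\cdot X=0$, so

$$P_{\mathcal L^\perp}X=\frac{\operatorname{Tr}X}{n}I+\sum_{i\text{ odd},\ i+2\le m}X_{i,i+2}F_{i,i+2}\in\mathcal H',\qquad X-P_{\mathcal L^\perp}X\in\mathcal G'.$$

Hence the pair is admissible. Its sum has dimension at most $m+(m-1)+(m-2)+1=3m-2$, and Theorem 3 applies. ∎

*Proof of 4):* The seeds are the diagonal and the support of $C$. Every entry $\{i,i+2\}$ with $i+2\le m$ lies in $KK$. It is free for even $i$ and pinned for odd $i$. So Algorithm 2 adds these entries as stated, and by Example 1 it adds no others. In either resulting pattern, every cycle is a triangle. ∎

A psd matrix with a chordal pattern is a sum of psd matrices supported on the cliques [1]. By 4) and Theorem 2, both (6) and its dual are therefore equivalent to SDPs over cones of order at most three. Table I summarizes the comparison.

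| Method | Subspace dimension | Order of largest psd cone |
|---|---|---|
| Coordinate projection [13] | $n(n+1)/2$ | $n$ |
| Jordan reduction [14] | $n(n+1)/2$ | $n$ |
| Chordal decomposition of either aggregate pattern [8], [11] | not applicable | $\ge n-2$ |
| Algorithm 2, then [1] | $n+2m-3$ | $\le3$ |
| Algorithm 1, then [1] | $\le3m-2$ | $\le3$ |

TABLE I: Reductions of (6). In the last two rows, the dimension is that of the sum of the primal and dual subspaces.

For $m=4$, Algorithm 1 gives dimension at most $10$ for every $n\ge5$. This SDP has exactly one pinned entry, $\{1,3\}$, and exactly one free entry, $\{2,4\}$. Its far entries all lie in $M\setminus K$, yet they can be set to zero in the primal and dual of every variant. So Theorem 5 fails as soon as one entry of each kind is allowed.

## VII. Conclusion

We have shown that an SDP can be reduced without loss using a pair of subspaces whose sum need not be a Jordan algebra. The minimal pair is computed with polynomially many arithmetic operations, it lies in $\mathcal J$, and it can have bounded dimension when $\mathcal J=\mathbb S^n$. When free entries or pinned entries are absent, the transitive closure of [13] is instead optimal over the variants of Definition 2.

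The examples of Section VI are constructed, and we have not measured how often the gain occurs in applications. When both kinds of entries are present, we do not claim that Algorithm 2 finds every entry that can be set to zero in all variants. Whether those entries can be found in polynomial time remains open.
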